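# STEP CONDITIONS FOR THE ISHIKAWA AND MANN ITERATIONS OF STRONGLY ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all parameter sequences for which the Ishikawa iteration solves $Tx=f$ whenever $T$ is a continuous strongly accretive operator on a uniformly smooth Banach space and $I-T$ has bounded range. The parameters need not tend to zero. The criterion is a well-foundedness condition, and it is already necessary in $\ell_2$. No criterion made of limits and series can replace it: in every nonzero uniformly smooth space, even the real line, the Mann step sequences that work for all these operators form a non-Borel set. For Lipschitz strong pseudocontractions of bounded closed convex sets in an infinite-dimensional Banach space, with inner steps tending to zero, the exact condition on the outer steps is $\sum\alpha_n=\infty$ and $\sum_{n<N}\alpha_n^2=o(\sum_{n<N}\alpha_n)$.

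*2020 Mathematics Subject Classification:* 47H06, 47J26, 03E15.

*Key words and phrases:* strongly accretive operator; Mann iteration; Ishikawa iteration; step sequence; coanalytic set.

## 1. Introduction

Let $E$ be a real Banach space with normalized duality map $J$, and let $C\subset E$ be nonempty, closed and convex. An operator $T:C\to E$ is *strongly accretive* if there is $k\in(0,1)$ such that, for all $x,y\in C$, some $\varphi\in J(x-y)$ satisfies
$$\langle Tx-Ty,\varphi\rangle\ge k\|x-y\|^2 .$$
A map $S:C\to C$ is *strongly pseudocontractive* if $I-S$ is strongly accretive. Such a map has at most one fixed point, and it has one if it is continuous (Deimling [6]). When $C=E$, the equation $Tx=f$ is the fixed point problem for $Sx=f-Tx+x$.

Park and Jeong [16] studied the Mann and Ishikawa iterations of $S$, with outer steps $\alpha_n$ and inner steps $\beta_n$. They worked under any one of three hypotheses on $J$. Each hypothesis makes $\|\cdot\|^2$ uniformly Fréchet differentiable on bounded sets, so their spaces are the uniformly smooth ones. Their Theorem 3.1 treats the Mann iteration for continuous $T$ under
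$$\alpha_n\to0,\qquad \sum\alpha_n=\infty, \tag{1}$$
and its proof uses the boundedness of $\{Sx_n\}$. Their Theorems 3.2 and 4.1 treat the Ishikawa iteration for Lipschitz maps with $\beta_n\to0$, and are stated without the condition $\alpha_n\to0$. This raises the question of how much of that condition is really needed.

Other work has weakened the hypotheses on the map or on the space. Chidume [3] removed continuity for self-maps of bounded sets in uniformly smooth spaces. Lipschitz or uniformly continuous maps in arbitrary Banach spaces were treated by Liu [12], Chang [2], and Chidume and Osilike [5]. These results use steps that are eventually small. Long steps are known to accelerate gradient descent when the gradient has a prescribed Lipschitz constant (see [1, 10]), whereas here one sequence must serve all operators. The counterexample of Chidume and Mutangadura [4] concerns pseudocontractions that are not strong. We know of no earlier necessary and sufficient condition in the present setting.

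We prove three results.

In Section 3 we consider continuous $S$ with bounded range and arbitrary $\alpha_n\in(0,1]$, $\beta_n\in[0,1]$. The iteration converges for all such maps in all uniformly smooth spaces if and only if $\sum\alpha_n=\infty$ and the parameters admit no *cascade*, a notion defined in Section 2. The criterion is exact in each infinite-dimensional Hilbert space. It is sensitive to order: the Mann steps
$$\tfrac12;\ \ \tfrac12,\tfrac13;\ \ \tfrac12,\tfrac13,\tfrac14;\ \dots \tag{2}$$
satisfy it, while the same steps with each block reversed do not.

In Section 4 we give a lower bound on the complexity of any exact criterion. In each nonzero uniformly smooth space, the Mann step sequences that work for all these maps form a non-analytic set. Conditions such as (1), built from countably many limits, series and inequalities, define Borel sets. Hence no improvement of (1) of that kind can be final.

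In Section 5 we show that Theorems 3.2 and 4.1 of [16] need an additional hypothesis, and we find the weakest one. The necessity proof there keeps the assumption $\beta_n\to0$ of [16].

## 2. Preliminaries

Throughout, $0<\alpha_n\le1$ and $0\le\beta_n\le1$. The Ishikawa sequence [9] of $S:C\to C$ from $x_0\in C$ is given by
$$y_n=(1-\beta_n)x_n+\beta_nSx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nSy_n. \tag{3}$$
The Mann sequence [13] is the case $\beta_n\equiv0$. For $m\le n$ put
$$t(m,n)=\sum_{m\le\nu<n}\alpha_\nu,\qquad g(m,n)=\sum_{m\le\nu<n}\alpha_\nu(\alpha_\nu+\beta_\nu).$$
Thus $t$ is the elapsed time, and $g$ measures how far (3) is from the flow $x'=Sx-x$.

**DEFINITION.** A sequence $\{\varepsilon_i\}_{i\ge1}$ in $(0,1]$ is a *cascade* for the parameters if, for every $N\ge1$, there are indices $m_0>m_1>\dots>m_N\ge0$ with
$$t(m_i,m_{i-1})\le 1/\varepsilon_i,\qquad g(m_i,m_{i-1})\ge\varepsilon_i\qquad(1\le i\le N). \tag{4}$$

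The intervals are numbered backwards in time. The indices may depend on $N$, but the numbers $\varepsilon_i$ may not. By keeping the first $N$ intervals of a longer chain, we can make $m_N$ as large as we wish. In particular, there is no cascade if $\alpha_n+\beta_n\to0$.

**LEMMA 2.1.** *Suppose that $\beta_n\equiv0$ and that $\{\varepsilon_i\}$ is a cascade. For every $N$ there are indices $n_1>\dots>n_N$, with $n_N$ arbitrarily large, such that $\alpha_{n_i}\ge\varepsilon_i^2$ for each $i$ and $t(n_N,n_1)\le\sum_{i\le N}1/\varepsilon_i$.*

PROOF. Take the index of a largest step in each interval $[m_i,m_{i-1})$ of (4). □

The next lemma lets us prescribe an orbit first and find the operator afterwards, as Genel and Lindenstrauss [8] did for nonexpansive maps. Its proof uses the quadratic smoothing of a maximum (see [15]).

**LEMMA 2.2.** *Let $\{z_i\}$ and $\{v_i\}$ be weakly null sequences in a Hilbert space $H$. Suppose that the $z_i$ are distinct and nonzero, that $0<\|v_i\|\le\frac12$, and that*
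$$\langle z_l,v_i\rangle\ge0=\langle z_i,v_i\rangle\quad\text{for all } i,l.$$
*Then there is $G:H\to H$, continuous on $H\setminus\{0\}$, such that $G0=0$, $Gz_i=v_i$, and*
$$\|Gx\|\le1/\sqrt2,\qquad \langle Gx-Gy,x-y\rangle\le\tfrac12\|x-y\|^2\qquad(x,y\in H).$$
*If in addition*
$$\sup\{\|v_i\|:\|z_i\|\le r\}\to0\quad\text{as } r\to0 \tag{5}$$
*(with $\sup\emptyset=0$), then $G$ is continuous on $H$, and $I-G$ is the gradient of a strongly convex $C^1$ function.*

PROOF. By weak convergence, $\liminf_l\|x-z_l\|\ge\|x\|$ for every $x$. Hence the distance $d_i$ from $z_i$ to $\{0\}\cup\{z_l:l\ne i\}$ is positive. Put
$$\sigma_i=\min\{2^{-i},\|v_i\|^2,d_i^2/16\},\qquad f_i(x)=\sigma_i-\langle x,v_i\rangle-\tfrac14\|x-z_i\|^2 .$$
Then $f_i(z_i)=\sigma_i$, while $f_i(0)<0$ and $f_i(z_l)<0$ for $l\neq i$. If $x\ne0$ and $s>0$ is small, then
$$\limsup_{i\to\infty}\ \sup_{\|x'-x\|\le s}f_i(x')\le \tfrac s2-\tfrac14(\|x\|-s)^2<0 .$$
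So each $x\neq0$ has a neighbourhood on which all but finitely many $f_i$ are negative.

Define
$$F(x)=\max\Big\{\sum_i\big(\lambda_if_i(x)-\tfrac12\sigma_i\lambda_i^2\big):\ \lambda_i\ge0,\ \sum_i\lambda_i\le1\Big\},$$
where $\lambda$ is finitely supported. Deleting a positive $\lambda_i$ for which $f_i(x)\le0$ increases the sum. Near any $x\ne0$ the problem is therefore a strictly concave quadratic one on a fixed finite-dimensional simplex. Its maximizer $\lambda(x)$ is unique and continuous there. Also $\lambda(0)=0$. Set
$$Gx=\sum_i\lambda_i(x)\big(v_i+\tfrac12(x-z_i)\big)=-\sum_i\lambda_i(x)\nabla f_i(x).$$
At $z_i$ the maximizer has $\lambda_i=1$, so $Gz_i=v_i$. If $\lambda_i(x)>0$, then $f_i(x)>0$, and so
$$\|v_i+\tfrac12(x-z_i)\|^2=\|v_i\|^2+\sigma_i-f_i(x)\le2\|v_i\|^2. \tag{6}$$
Hence $\|Gx\|\le1/\sqrt2$. Using $\lambda(x)$ in the maximum that defines $F(y)$ gives
$$F(y)\ge F(x)-\langle Gx,y-x\rangle-\tfrac14\|y-x\|^2. \tag{7}$$
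Adding (7) to the same inequality with $x$ and $y$ interchanged gives the bound on $\langle Gx-Gy,x-y\rangle$.

Now assume (5). If $f_i(x)>0$, then $\|x-z_i\|^2\le\frac14\|z_i\|^2+2\|x\|$, whence $\|z_i\|\le2\|x\|+2\sqrt{2\|x\|}$. By (5) and (6), $G$ is continuous at $0$. Finally, (7) shows that $F+\frac12\|\cdot\|^2$ is strongly convex and has the subgradient $x-Gx$ at $x$. A convex function with a continuous selection of subgradients is $C^1$. □

**LEMMA 2.3.** *Let $\omega:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r$ nonincreasing. On any Banach space, the map $Sx=-\omega(\|x\|)x/\|x\|$, $S0=0$, is uniformly continuous and strongly pseudocontractive.*

PROOF. Let $\|x\|\ge\|y\|>0$, and put $a=\omega(\|x\|)/\|x\|$ and $b=\omega(\|y\|)/\|y\|$. Then
$$Sx-Sy=-a(x-y)+(b-a)y,\qquad 0\le(b-a)\|y\|\le a(\|x\|-\|y\|)\le a\|x-y\|.$$
Hence $\langle Sx-Sy,\varphi\rangle\le0$ for $\varphi\in J(x-y)$. Since $\|x-y\|/2\le\|x\|$, we also have $\|Sx-Sy\|\le2a\|x-y\|\le4\omega(\|x-y\|/2)$. Both conclusions hold for $y=0$ as well. □

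## 3. An exact convergence criterion for continuous operators

We begin with sufficiency. The boundedness hypothesis below is automatic if $S$ has bounded range.

**THEOREM 3.1.** *Let $S:C\to C$ be strongly pseudocontractive with fixed point $p$. Assume one of the following:*

*(i) $E$ is uniformly smooth and $S$ is continuous at $p$;*

*(ii) $S$ is uniformly continuous.*

*Suppose that $\sum\alpha_n=\infty$ and that there is no cascade. Then every sequence (3) for which $\{Sx_n\}$ and $\{Sy_n\}$ are bounded converges strongly to $p$.*

PROOF. Translate so that $p=0$. By convexity, some $D$ bounds the norms of all $x_n,y_n,Sx_n,Sy_n$. Put $u_n=\|x_n\|^2$ and $\delta_n=2D(\alpha_n+\beta_n)$. The points $x_n,y_n,x_{n+1}$ lie within $\delta_n$ of one another. For $\varphi\in J(x_{n+1})$, the subdifferential inequality gives
$$u_{n+1}\le u_n+2\alpha_n\langle Sy_n-x_n,\varphi\rangle .$$
In case (i) the pairing is at most
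$$-k\|y_n\|^2+D\delta_n+2D\|Jx_{n+1}-Jy_n\|,$$
and $J$ is uniformly continuous on bounded sets. In case (ii), for a suitable $\varphi$, it is at most
$$-k\|x_{n+1}\|^2+D\delta_n+D\|Sy_n-Sx_{n+1}\|.$$
Both $\|y_n\|^2$ and $\|x_{n+1}\|^2$ are at least $u_n-2D\delta_n$. So in either case we obtain an estimate of the usual form (compare [2, 3]),
$$u_{n+1}\le(1-k\alpha_n)u_n+\alpha_n\psi(\alpha_n+\beta_n),$$
where $\psi$ is bounded and $\psi(s)\to0$ as $s\to0$. For each $\eta>0$ choose $K(\eta)>0$ with $\psi(s)\le k\eta+K(\eta)s$ for all $s$. Iterating the resulting inequality for $u_n-\eta$ yields
$$u_n\le e^{-kt(m,n)}u_m+\eta+K(\eta)\,g(m,n)\qquad(m<n). \tag{8}$$

Suppose that $u_n\ge\eta_0>0$ for infinitely many $n$. Since $S$ is continuous at $0$, we can choose $\eta_1,\eta_2,\ldots>0$ successively so that, for all $n$,
$$u_n<\eta_i\quad\Longrightarrow\quad u_{n+1}<\eta_{i-1}/2. \tag{9}$$
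Choose $R_i>0$ with $e^{-kR_i}D^2\le\eta_{i-1}/2$, and set
$$\varepsilon_i=\min\Big\{\frac1{R_i+1},\ \frac{\eta_{i-1}}{4K(\eta_{i-1}/4)}\Big\}.$$

Consider an index $n$ with $u_n\ge\eta_{i-1}$ and $t(0,n)\ge R_i$. Let $m<n$ be the largest index for which
$$u_m<\eta_{i-1}/2\quad\text{or}\quad t(m,n)\ge R_i .$$
By maximality, $t(m,n)\le R_i+1$ and $u_{m+1}\ge\eta_{i-1}/2$. Then (9) gives $u_m\ge\eta_i$. Either alternative implies $e^{-kt(m,n)}u_m\le\eta_{i-1}/2$. Hence (8), with $\eta=\eta_{i-1}/4$, gives $g(m,n)\ge\varepsilon_i$.

Given $N$, take $m_0$ with $u_{m_0}\ge\eta_0$ and $t(0,m_0)\ge\sum_{i\le N}(R_i+1)$. Applying the last paragraph for $i=1,\dots,N$ produces indices satisfying (4). Thus $\{\varepsilon_i\}$ is a cascade, a contradiction. □

For the converse we let each evaluation of $S$ point in a new orthogonal direction. This device is familiar from the lower bounds of Nemirovsky and Yudin [14]. The additional difficulty here is to keep $S$ continuous at its fixed point.

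**THEOREM 3.2.** *Let $H$ be an infinite-dimensional Hilbert space with closed unit ball $B$. Suppose that $\sum\alpha_n<\infty$ or that there is a cascade. Then there are a continuous strongly pseudocontractive map $S:H\to B$ with $S0=0$ and a point $x_0\in B$ for which (3) does not converge strongly to $0$. If $\beta_n\equiv0$, then $T=I-S$ can be taken to be the gradient of a strongly convex $C^1$ function.*

PROOF. Let $R$ be the metric projection onto $B$. If $\sum\alpha_n<\infty$, take $S=R/2$ and $\|x_0\|=1$. Then $\|x_{n+1}\|\ge(1-3\alpha_n/4)\|x_n\|$, so $x_n\not\to0$. Here $T$ is the gradient of $\frac14\|x\|^2+\frac14\operatorname{dist}(x,B)^2$.

Assume from now on that $\sum\alpha_n=\infty$ and that $\{\varepsilon_i\}$ is a cascade. For each $N$ fix indices $m^N_0>\dots>m^N_N$ as in (4). For $i\ge1$ put
$$c_i=\frac{\varepsilon_i^2e^{-3/\varepsilon_i}}{24},\qquad \rho_i=\min\{e^{-3t(0,m^i_i)},\ 2^{-i-1}c_{i+1}\},$$
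and put $\rho_0=c_1/2$. Define
$$\omega(r)=\sup_{i\ge1}\,2^{-i}\min\{1,\ r/(c_i\rho_i)\}.$$
This function is nondecreasing and tends to $0$ with $r$. Moreover,
$$\tfrac12\min\{1,r\}\le\omega(r)\le\tfrac12,\qquad \omega(c_i\rho_i)\ge2^{-i}. \tag{10}$$

*Step 1: the orbit.* Choose an orthonormal family $\{e_n,e_n',h_n:n\ge0\}$, and let $l(n)=\lfloor t(0,n)\rfloor$. Starting from $x_0=h_0$, define $r_n=\|x_n\|$, $w_n=\omega(r_n)$ and
$$y_n=(1-\beta_n)x_n+\beta_nw_ne_n',\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nw_n\big(e_n+\tfrac14\beta_nh_{l(n)}\big). \tag{11}$$
These points lie in $B$ and have nonnegative coordinates. Therefore
$$r_{n+1}\ge\max\{(1-\alpha_n)r_n,\ \alpha_nw_n\}\ge e^{-3\alpha_n}r_n. \tag{12}$$
For the last inequality, use the first entry of the maximum if $\alpha_n\le\frac12$, and the second entry with (10) otherwise.

Each fixed coordinate of $x_n$ is eventually just multiplied by $1-\alpha_n$ at each step. Since $\sum\alpha_n=\infty$, both $\{x_n\}$ and $\{y_n\}$ are weakly null.

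*Step 2: the orbit does not tend to zero.* Let $m<n$ satisfy $t(m,n)\le1/\varepsilon$ and $g(m,n)\ge\varepsilon$, where $\varepsilon=\varepsilon_i$. We claim that
$$r_n\ge c_i\,\omega(c_ir_m). \tag{13}$$
Write $w=\omega(c_ir_m)$. By (12), $w_\nu\ge w$ for $m\le\nu<n$. If some $\alpha_\nu$ in this range is at least $\varepsilon^2/2$, then (12) gives $r_n\ge e^{-3/\varepsilon}\varepsilon^2w/2$, which proves (13).

Otherwise $\sum\alpha_\nu^2\le\varepsilon/2$ over this range, so $\sum\alpha_\nu\beta_\nu\ge\varepsilon/2$. Also $\prod(1-\alpha_\nu)\ge e^{-2/\varepsilon}$, because all these steps are at most $\frac12$. There are at most $3/\varepsilon$ distinct vectors $h_{l(\nu)}$ with $m\le\nu<n$. By (11), the coordinates of $x_n$ along them sum to at least $e^{-2/\varepsilon}\varepsilon w/8$. One of these coordinates is thus at least $e^{-2/\varepsilon}\varepsilon^2w/24$, and (13) follows again.

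By (10) and (13), $r_m\ge\rho_i$ implies $r_n\ge2^{-i}c_i\ge\rho_{i-1}$. By (12), $r_{m^N_N}\ge\rho_N$. Passing through the $N$ intervals of the chain, we obtain $r_{m^N_0}\ge\rho_0$. Since $m_0^N\ge N$, it follows that $\limsup r_n\ge\rho_0>0$.

*Step 3: the operator.* Enumerate as $(z_i,v_i)$ the pairs
$$(y_n,\ w_ne_n)\quad(n\ge0),\qquad\qquad(x_n,\ w_ne_n')\quad(\beta_n>0).$$
The $x_n$ are distinct, because $x_{n+1}$ is the first of them with a nonzero $e_n$-coordinate. If $\beta_n=0$, then $y_n=x_n$, and this point is listed once. If $\beta_n>0$, then $y_n$ is the only listed point with a nonzero $e_n'$-coordinate. So the $z_i$ are distinct, and they are nonzero by (12).

The sign conditions of Lemma 2.2 follow from (11). Condition (5) also holds: we have $w_n=\omega(\|x_n\|)$, while $w_n\le\omega(2\|y_n\|)$ if $\beta_n\le\frac12$ and $w_n\le2\|y_n\|$ otherwise. Let $G$ be the continuous map given by the lemma.

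Let $P_l$ be the orthogonal projection onto the span of $\{e_n':l(n)=l\}$, and define
$$Qx=\tfrac14\sum_l\|P_lRx\|\,h_l,\qquad S=G+Q.$$
The map $Q$ is $\frac14$-Lipschitz and is bounded by $\frac14$. Hence $S$ is a continuous map of $H$ into $B$ with $S0=0$ and
$$\langle Sx-Sy,x-y\rangle\le\tfrac34\|x-y\|^2 .$$
Since $Qx_n=0$ and $Qy_n=\frac14\beta_nw_nh_{l(n)}$, formula (11) is the Ishikawa iteration of $S$. If $\beta_n\equiv0$, we take $S=G$ instead, and the last assertion follows from Lemma 2.2. □

**COROLLARY 3.3.** *For $\alpha_n\in(0,1]$ and $\beta_n\in[0,1]$ the following are equivalent.*

*(i) The sequence (3) converges strongly to the fixed point for every uniformly smooth $E$, every closed convex $C\subset E$, every continuous strongly pseudocontractive $S:C\to C$ with bounded range, and every $x_0\in C$.*

*(ii) The same holds for $C=E=\ell_2$.*

*(iii) $\sum\alpha_n=\infty$ and there is no cascade.*

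**EXAMPLE 3.4.** The Mann steps (2) have no cascade. Suppose that they had one, and apply Lemma 2.1 with a fixed $N>\varepsilon_1^{-2}$. The index $n_1$ is among the first $N-1$ places of its block, so $n_N$ lies in an earlier block $(\frac12,\dots,\frac1j)$. Since $\alpha_{n_N}\ge\varepsilon_N^2$,
$$t(n_N,n_1)\ge\sum_{\varepsilon_N^{-2}\le\nu\le j}\frac1\nu .$$
The right side tends to infinity with $n_N$, contrary to the lemma.

If every block is reversed, then $\varepsilon_i=(i+1)^{-2}$ is a cascade, with intervals of one step. So gradient descent with the reversed steps fails for some strongly convex $C^1$ function on $\ell_2$ whose gradient is a bounded perturbation of the identity. With the steps (2) it succeeds for every such function.

**REMARK 3.5.** Under (1), continuity is superfluous [3]. It is exactly what allows (1) to be weakened. Indeed, let $\sum\alpha_n=\infty$, and take $\beta_n\equiv0$ and $w_n\equiv\frac12$ in (11). Lemma 2.2 gives a bounded strong pseudocontraction, continuous except at its fixed point $0$, whose Mann sequence satisfies $\|x_{n+1}\|\ge\alpha_n/2$.

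## 4. Nonexistence of a Borel criterion for the Mann iteration

The definition of a cascade quantifies over an infinite sequence. We now show that such a quantifier cannot be avoided, even in dimension one. The method is the standard reduction from trees; see Kechris [11] for other applications in analysis.

A *tree* is a set of finite sequences of positive integers that is closed under taking initial segments. It is *well-founded* if it has no infinite branch. Identified with their indicator functions, the trees form a compact metrizable space. We use two classical facts [11, §§27, 31, 32]:

- The set $\mathrm{WF}$ of well-founded trees is complete coanalytic, and hence is not analytic.
- Its elements have ranks unbounded in the first uncountable ordinal, but on any analytic subset of $\mathrm{WF}$ the ranks are bounded by a countable ordinal.

List the nonempty finite sequences of positive integers as $s^2,s^3,\dots$, so that each occurs infinitely often. For a finite or infinite sequence $s$ put $q_i(s)=1+s_1+\dots+s_i$. Given a tree $\tau$, form a step sequence $\alpha^\tau$ by writing down, for $j=2,3,\dots$ in turn:

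- a *run* of $j^2$ steps equal to $1/j$;
- if $s^j\in\tau$, the *burst* $1/q_l(s^j),\dots,1/q_1(s^j)$, where $l$ is the length of $s^j$.

All steps are reciprocals of integers greater than $1$, and $\sum_n\alpha_n^\tau=\infty$. The map $\tau\mapsto\alpha^\tau$ is continuous for the product topology on $(0,1]^{\mathbb N}$.

**THEOREM 4.1.** *Let $\beta_n\equiv0$.*

*(i) If $\tau$ is well-founded, then $\alpha^\tau$ has no cascade.*

*(ii) If $\tau$ is not well-founded, then every nonzero Banach space admits a uniformly continuous strongly pseudocontractive map into its unit ball with a divergent Mann sequence for the steps $\alpha^\tau$.*

PROOF. (i) Let $\{\varepsilon_i\}$ be a cascade. Fix $N$, and take indices as in Lemma 2.1. All sufficiently late runs have steps smaller than $\min_{i\le N}\varepsilon_i^2$ and duration greater than $\sum_{i\le N}1/\varepsilon_i$. So if $n_N$ is large, all the $n_i$ lie in one burst, which comes from some $s\in\tau$.

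The steps increase along this burst, and $n_i$ is followed by at least $i-1$ of its steps. Hence $1/q_i(s)\ge\alpha^\tau_{n_i}\ge\varepsilon_i^2$ for $i\le N$. It follows that the finitely branching tree
$$\{s\in\tau:\ s_i\le\varepsilon_i^{-2}\text{ for every entry } s_i\}$$
has elements of every length. By König's lemma, $\tau$ has an infinite branch.

(ii) Let $s$ be an infinite branch, and write $q_i=q_i(s)$ and $\alpha_n=\alpha_n^\tau$. We use the map of Lemma 2.3 with
$$\omega(r)=\sup_{i\ge1}\min\{w_i,L_ir\}.$$
Here $L_0=2q_1$ and $w_1=1$, and $L_1,L_2,\dots$ will be rational non-integers, subject to
$$w_{i+1}=w_i/L_{i-1},\qquad L_i\ge2q_{i+1}L_{i-1}\qquad(i\ge1). \tag{14}$$
Then $w_i\downarrow0$, so $\omega$ satisfies the hypotheses of Lemma 2.3. The norms $r_n=\|x_n\|$ of a Mann sequence obey
$$r_{n+1}=|(1-\alpha_n)r_n-\alpha_n\omega(r_n)|. \tag{15}$$
Fix $x_0$ whose norm $r_0$ is an irrational number in $(0,1)$.

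Suppose that $L_0,\dots,L_{N-1}$ have been chosen. They determine $w_1,\dots,w_{N+1}$ and the function
$$\omega_N(r)=\max\big(\{w_N\}\cup\{\min\{w_i,L_ir\}:1\le i<N\}\big).$$
Let $\{r^N_n\}$ solve (15) from $r_0$ with $\omega_N$ in place of $\omega$. Each step has the form $r\mapsto|ar+b|$ with $a,b$ rational. The slope $a$ is $1-\alpha_n$ or $\alpha_n(1/\alpha_n-1-L_i)$, and neither is zero. Thus every $r_n^N$ is irrational, and in particular positive.

We have $r^N_{n+1}\le\max\{(1-\alpha_n)r_n^N,\alpha_n\}$. So $r_n^N\le1$ throughout, and the value at the end of the $j$th run is at most $\max\{e^{-j},1/j\}=1/j$. Choose $j\ge\max\{N,1/w_{N+1}\}$ with $s^j=(s_1,\dots,s_N)$, and let $n(N)$ be the index at which the corresponding burst starts. Then $r^N_{n(N)}\le w_{N+1}$. Now choose a rational non-integer $L_N$ that satisfies (14) and
$$w_N/L_N\le\min_{n\le n(N)}r_n^N .$$
This completes the induction.

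Since $\omega=\omega_N$ on $[w_N/L_N,\infty)$, we have $r_n=r_n^N$ for $n\le n(N)$. In particular $r_{n(N)}\in I_N$, where
$$I_i=[\,w_i/L_i,\ w_{i+1}\,].$$
On $I_i$ we have $\omega=w_i$, because $L_{i-1}w_{i+1}=w_i$. Also $w_{i+1}\le w_i/(2q_i)$. By (15), a step of size $1/q_i$ therefore carries $I_i$ into $[w_i/(2q_i),w_i]$. For $i\ge2$ this interval lies in $I_{i-1}$, by (14).

The burst $1/q_N,\dots,1/q_1$ thus ends with $r_{n(N)+N}\ge1/(2q_1)$. On the other hand $r_{n(N)}\to0$ and $n(N)\to\infty$. So $\{x_n\}$ diverges. □

Let $\mathcal A(E)$ be the set of $\alpha\in(0,1]^{\mathbb N}$ with the following property: for every continuous strongly accretive $T:E\to E$ such that $I-T$ has bounded range, and for all $f,x_0\in E$, the Mann sequence of $Sx=f-Tx+x$ converges strongly to the solution of $Tx=f$.

**COROLLARY 4.2.** *Let $E\neq\{0\}$ be uniformly smooth.*

*(i) $\mathcal A(E)$ is not analytic, and hence is not Borel.*

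*(ii) Every analytic subset of $\mathcal A(E)$ omits $\alpha^\tau$ for all well-founded $\tau$ of sufficiently large countable rank, although these sequences belong to $\mathcal A(E)$.*

*(iii) If $E$ is an infinite-dimensional Hilbert space, then $\mathcal A(E)$ is complete coanalytic.*

PROOF. By Theorems 3.1 and 4.1, $\alpha^\tau\in\mathcal A(E)$ if and only if $\tau\in\mathrm{WF}$. Continuous preimages of analytic sets are analytic, so (i) and (ii) follow from the facts quoted above.

The pairs $(\alpha,\varepsilon)$ for which $\varepsilon$ is a cascade for $\alpha$ form a Borel set, and its projection is analytic. In the situation of (iii), Theorems 3.1 and 3.2 therefore show that $\mathcal A(E)$ is coanalytic. The reduction from $\mathrm{WF}$ shows that it is complete. □

If $T$ is required to be uniformly continuous in the definition of $\mathcal A(E)$, then (i) and (ii) hold in every nonzero Banach space. The proof is the same, with case (ii) of Theorem 3.1.

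## 5. An exact criterion for Lipschitz strongly pseudocontractive mappings

For Lipschitz maps the steps need only be small on average. Sufficiency follows by summing an estimate of the kind used by Liu [12].

**THEOREM 5.1.** *Let $E$ be any Banach space, and let $S:C\to C$ be Lipschitz and strongly pseudocontractive. If $t(0,n)\to\infty$ and $g(0,n)/t(0,n)\to0$, then (3) converges strongly to the fixed point of $S$.*

PROOF. Assume that the fixed point is $0$, and let $L\ge1$ be a Lipschitz constant. Then
$$\|x_{n+1}-x_n\|\le\alpha_n(1+L^2)\|x_n\|,\qquad\|y_n-x_n\|\le\beta_n(1+L)\|x_n\|.$$
Put $M=(1+L)(1+L^2)$. Strong accretivity of $I-S$ gives
$$\begin{aligned}(1+k\alpha_n)\|x_{n+1}\|&\le\|x_{n+1}+\alpha_n(x_{n+1}-Sx_{n+1})\|\\&=\|x_n+\alpha_n(x_{n+1}-x_n)+\alpha_n(Sy_n-Sx_{n+1})\|\\&\le\big(1+M\alpha_n(\alpha_n+\beta_n)\big)\|x_n\|.\end{aligned}$$
Hence $\|x_n\|\le\exp\big(Mg(0,n)-\frac k2t(0,n)\big)\|x_0\|\to0$. □

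**THEOREM 5.2.** *Let $E$ be the Euclidean plane or any infinite-dimensional Banach space. Suppose that $0<\alpha_n<1$, $0\le\beta_n<1$ and $\beta_n\to0$. Then (3) converges strongly to the fixed point for every bounded closed convex $C\subset E$, every Lipschitz strongly pseudocontractive $S:C\to C$ and every $x_0\in C$ if and only if*
$$\sum_n\alpha_n=\infty\qquad\text{and}\qquad\lim_{N\to\infty}\frac{\sum_{n<N}\alpha_n^2}{\sum_{n<N}\alpha_n}=0. \tag{16}$$

PROOF. Sufficiency follows from Theorem 5.1. The map $Sx=x/2$ on the unit ball shows that $\sum\alpha_n=\infty$ is necessary.

Suppose then that $\sum\alpha_n=\infty$ and that the quotient in (16) has upper limit $\sigma>0$. Choose $M>4/\sigma$, define $L>0$ by $L^2/4=e^M+15$, and put $\delta=(12L)^{-2}$. By Dvoretzky's theorem [7], every infinite-dimensional Banach space contains planes arbitrarily close to Euclidean. So in either case $E$ contains a plane that we may identify with $\mathbb C$ in such a way that $|z|\le\|z\|\le(1+\delta)|z|$.

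For $z$ in this plane and $\varphi\in J(z)$, applying $\varphi$ to $z\pm\sqrt\delta\,iz$ gives
$$|\langle iz,\varphi\rangle|\le\frac{(1+\delta)^{3/2}-1}{\sqrt\delta}\|z\|^2\le3\sqrt\delta\,\|z\|^2=\frac{\|z\|^2}{4L}.$$
As in [4], we use a rotation whose speed depends on the radius:
$$Sz=i\,\Omega(|z|)\,z,\qquad\Omega(r)=\min\{L,\ \tfrac18\log^+(1/r)\},\qquad\Omega(0)=L.$$
This map sends the plane into the disc $C=\{|z|\le1\}$. For $|z|\ge|z'|$,
$$Sz-Sz'=i\,\Omega(|z|)(z-z')+i\big(\Omega(|z|)-\Omega(|z'|)\big)z'.$$
The last term has modulus at most $\frac18|z-z'|$, because $a\log(b/a)\le b-a$ for $0<a\le b$. Hence $S$ is Lipschitz, and $\langle Sz-Sz',\varphi\rangle\le\frac12\|z-z'\|^2$ for $\varphi\in J(z-z')$.

Let $x_0\in C\setminus\{0\}$. Writing $\Omega=\Omega(|x_n|)$ and $\Omega'=\Omega(|y_n|)$, we have $x_{n+1}=\mu_nx_n$, where
$$\mu_n=1-\alpha_n-\alpha_n\beta_n\Omega\Omega'+i\alpha_n(1-\beta_n)\Omega'.$$
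If $\Omega'\ne0$, then $\mu_n$ is not real. If $\Omega'=0$, then $\mu_n=1-\alpha_n>0$. So no $x_n$ is zero.

Suppose that $x_n\to0$. For large $n$ we then have $\Omega=\Omega'=L$, $\beta_nL^2\le1$ and $\beta_n\le\frac12$. Thus $|\mu_n|^2\ge1-4\alpha_n+L^2\alpha_n^2/4$, and
$$e^{4\alpha_n}|\mu_n|^2\ge(1+4\alpha_n)|\mu_n|^2\ge1+(e^M-1)\alpha_n^2\ge e^{M\alpha_n^2},$$
where the last step uses the convexity of the exponential. Consequently, for some $c>0$ and all $N$,
$$|x_N|^2\ge c\,\exp\Big(M\sum_{n<N}\alpha_n^2-4\sum_{n<N}\alpha_n\Big).$$
The right side is unbounded because $M\sigma>4$. This contradicts $x_n\to0$. □

When $E$ is the Euclidean plane, the operator $T=I-S$ in this proof is Lipschitz and strongly accretive on all of $E$, and the iterates stay in the unit disc. So Theorems 3.2 and 4.1 of [16] fail as stated, for example with $\alpha_n\equiv\frac12$. Both become true when (16) is added, and no weaker condition on the steps suffices. The two sequences of Example 3.4 both satisfy (16), so the criteria for Lipschitz maps and for continuous maps are different.
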